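# A martingale proof of the risk bound for nonlinear wavelet estimators of time-varying autoregressive processes

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Dahlhaus, Neumann and von Sachs (1999) that thresholded least-squares wavelet coefficients estimate the parameter functions of a time-varying autoregression at the rate $(\log(T)/T)^{2m/(2m+1)}$ over Besov classes. The estimator, the thresholds and the function classes are unchanged. Cumulant estimates and Gaussian approximation are replaced by one elementary martingale inequality and a count of the coefficients whose errors come close to the threshold. Apart from the construction of the wavelet basis, the proof is self-contained.

*Keywords:* Besov classes; martingale inequalities; nonlinear thresholding; time-varying autoregression; wavelet estimators

## 1. Introduction

When the dynamics of a time series drift, one can keep the convenience of an autoregression by letting its coefficients depend on time. In the rescaled time of Dahlhaus (1997), the observations $X_t=X_{t,T}$ then satisfy

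$$X_t+\sum_{i=1}^p a_i(t/T)X_{t-i}=\sigma_t\varepsilon_t,\qquad \sigma_t=\sigma(t/T),\quad t=1,\dots,T, \tag{1.1}$$

with independent, identically distributed $\varepsilon_t$ of mean zero and variance one. The process starts from stationarity: we put $a_i(u)=a_i(0)$ and $\sigma(u)=\sigma(0)$ for $u<0$, and $(X_t)_{t\le0}$ is the stationary solution of the same recursion.

Dahlhaus, Neumann and von Sachs (1999), henceforth DNS, estimated the $a_i$ by fitting a wavelet expansion by least squares and thresholding its coefficients. To bound the risk, they show that individual coefficients are asymptotically normal far into the tails, and then compare with a Gaussian model. This rests on a cumulant bound for quadratic forms (Neumann 1996) and on large-deviation lemmas of Rudzkis *et al.* (1978) and Bentkus and Rudzkis (1980). Other estimators for such models have since been studied by Dahlhaus and Neumann (2001), Moulines *et al.* (2005) and Ding and Zhou (2023), but we know of no other proof of the DNS theorem.

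It is well known that moment and tail bounds suffice for thresholding when the threshold constant may be taken large; see Delyon and Juditsky (1996) and Donoho *et al.* (1996). Hoffmann (1999) combined thresholding with martingale methods in nonlinear autoregression. The DNS theorem, however, allows thresholds as small as $\sqrt{2\log n}$ standard deviations for $n$ coefficients. To cover all degrees of smoothness we therefore need the exact Gaussian constant in the exponent.

Our proof rests on two observations. First, the leading term of each coefficient is a martingale, and an inequality of Delyon (2009) gives the exact constant without any truncation. It also yields the moment bounds we need. Second, the remainder need not be negligible in every coefficient. A crude bound on its Euclidean norm shows that it matters in only $O(T^\kappa)$ coefficients on average, for any $\kappa>0$, and so few coefficients cannot affect the rate. As a result we need no cumulants, normal approximation, spectral representation or limiting covariances, and all resolution levels are treated alike.

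The linear model and its leading term are those of DNS. Linearizing through the spectral norm of the Gram matrix is standard for series estimators (Belloni *et al.* 2015; Chen and Christensen 2015). Other borrowed arguments are credited, and proved, where they occur.

Section 2 states the theorem. Section 3 lists three properties of the empirical coefficients, from which the theorem is deduced in Section 4. Section 5 contains the martingale inequality, and Section 6 derives the three properties. Elementary facts on Besov classes and on the recursion (1.1) are proved in the Appendix.

## 2. Assumptions and the main result

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$. Positive constants $c$, $C$, $C_q$ may change from line to line, and $T$ is always sufficiently large.

Let $\{\phi_{lk}\}_{k\in I_l^0}\cup\{\psi_{jk}\}_{j\ge l,k\in I_j}$, with $l$ fixed, be the orthonormal basis of $L_2[0,1]$ of Meyer (1991) or of Cohen *et al.* (1993), built from a scaling function $\phi$ and a wavelet $\psi$. We suppose that

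$$a_i=\sum_{k\in I_l^0}\alpha^{(i)}_{lk}\phi_{lk}+\sum_{j\ge l}\sum_{k\in I_j}\beta^{(i)}_{jk}\psi_{jk} \tag{2.1}$$

belongs to the Besov class $\mathscr F_i$ defined by

$$\max_k|\alpha^{(i)}_{lk}|\le C_{i1},\qquad \Bigg(\sum_{j\ge l}\Bigg[2^{j(m_i+1/2-1/p_i)}\Big(\sum_k|\beta^{(i)}_{jk}|^{p_i}\Big)^{1/p_i}\Bigg]^{q_i}\Bigg)^{1/q_i}\le C_{i2}.$$

Here $m_i\ge1$ and $1\le p_i,q_i\le\infty$, with the usual reading of infinite exponents. The assumptions are numbered as in DNS.

**Assumption 1.** For some integer $r>\max_i m_i$, the functions $\phi$ and $\psi$ are compactly supported and of class $C^r$, with $\int\phi=1$ and $\int u^k\psi(u)\,du=0$ for $0\le k\le r$.

**Assumption 2.** For some $\gamma\ge0$ and all $k$, $|\mathrm{cum}_k(\varepsilon_t)|\le C^k(k!)^{1+\gamma}$.

**Assumption 3.** For some $\rho>0$, none of the polynomials $1+\sum_i a_i(u)z^i$, $u\in[0,1]$, vanishes in $|z|\le1+\rho$. The function $\sigma$ is continuous and $0<C_1\le\sigma\le C_2$.

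**Assumption 4.** With $\tilde p_i=\min\{p_i,2\}$, we have $\tilde s_i:=m_i+1/2-1/\tilde p_i>1$.

We use only the following standard features of the two bases. First, $\#I_j=2^j$, and the span of the $\phi_{lk}$ and the wavelets of levels below $j$ has an orthonormal basis $\{\phi_{jk}\}_{k\in I_j^0}$ with $\#I_j^0=2^j+O(1)$. Second, each $g\in\{\phi_{jk},\psi_{jk}\}$ satisfies

$$g(u)=0\ \text{ for }|u-k2^{-j}|>C2^{-j},\qquad \sup|g|\le C2^{j/2},\qquad \sup|g'|\le C2^{3j/2}. \tag{2.2}$$

Define $j^*$ by $2^{j^*-1}\le T^{1/2}<2^{j^*}$. Let $\mathscr J_T=\{(j,k):l\le j<j^*,\ k\in I_j\}$ and $n=\#\mathscr J_T\le2T^{1/2}$. The empirical coefficients $\tilde\alpha^{(i)}_{lk}$, $\tilde\beta^{(i)}_{jk}$ are the wavelet coefficients of functions $f_1,\dots,f_p\in\mathrm{span}\{\phi_{j^*k}\}_k$ which minimize

$$\sum_{t=p+1}^T\Big(X_t+\sum_{i=1}^pf_i(t/T)X_{t-i}\Big)^2.$$

If there are several minimizers, any measurable choice will do. In the basis $\{\phi_{j^*k}\}_k$, the design matrix $D$ of this problem has rows $z_t'$, $p<t\le T$, where

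$$z_t=\Phi_t\otimes x_t,\qquad \Phi_t=(\phi_{j^*k}(t/T))_{k\in I^0_{j^*}},\qquad x_t=-(X_{t-1},\dots,X_{t-p})'.$$

Put $\sigma_{ijk}^2=\mathrm{var}(\tilde\beta^{(i)}_{jk})$ and take any deterministic numbers

$$\lambda_{ijk}\ge\sigma_{ijk}L,\qquad L=\sqrt{2\log n}. \tag{2.3}$$

This includes all the choices in DNS, in particular their individual and universal thresholds. The thresholds actually applied are random variables $\hat\lambda_{ijk}\ge0$ subject to the next condition.

**Assumption 5.** There are $\gamma_T\to1$, $\eta<1/(2m_i+1)$ and $\Lambda=C\sqrt{\log(T)/T}$ such that

(i) $\sum_{(j,k)\in\mathscr J_T}P(\hat\lambda_{ijk}<\gamma_T\lambda_{ijk})=O(T^\eta)$;

(ii) $\sum_{(j,k)\in\mathscr J_T}P(\hat\lambda_{ijk}>\Lambda)=O(T^{-1})$.

Let $\delta(y,\lambda)$ be the hard rule $yI(|y|\ge\lambda)$ or the soft rule $\mathrm{sgn}(y)(|y|-\lambda)_+$. The estimator is

$$\hat a_i=\sum_{k\in I_l^0}\tilde\alpha^{(i)}_{lk}\phi_{lk}+\sum_{(j,k)\in\mathscr J_T}\delta(\tilde\beta^{(i)}_{jk},\hat\lambda_{ijk})\psi_{jk}.$$

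The last assumption is needed only for the untruncated loss.

**Assumption 6.** For some $\delta_0>0$, $\mathrm E\|(D'D)^{-1}\|^{2+\delta_0}=O(T^{-2-\delta_0})$.

All suprema and bounds below are uniform over those $(a_1,\dots,a_p)\in\mathscr F_1\times\dots\times\mathscr F_p$ for which the assumptions hold with given constants.

**Theorem 2.1** (DNS, Theorem 2.2). *(i) Under Assumptions 1–5, for every fixed $C_0>0$,*

$$\sup\mathrm E\big(\|\hat a_i-a_i\|^2_{L_2}\wedge C_0\big)=O\big((\log(T)/T)^{2m_i/(2m_i+1)}\big).$$

*(ii) Under Assumptions 1–6,*

$$\sup\mathrm E\|\hat a_i-a_i\|^2_{L_2}=O\big((\log(T)/T)^{2m_i/(2m_i+1)}\big).$$

**Remark 2.2.** The proof gives somewhat more. Assumption 2 enters only through the finiteness of all moments of $\varepsilon_t$, and the continuity of $\sigma$ is never used. The distributional results in Section 3 of DNS are neither used nor reproved.

## 3. Statistical properties of the empirical coefficients

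Assumptions 1–4 are in force from now on. Small powers of $T$ will be harmless, so we use a moment version of the stochastic domination notation of Erdős *et al.* (2013).

**Definition 3.1.** *For numbers $b_T>0$, the relation $Z_T\prec b_T$ means that $\|Z_T\|_q=O(T^\nu b_T)$ for all $1\le q<\infty$ and $\nu>0$.*

Such bounds can be multiplied, by the Cauchy–Schwarz inequality. A uniform bound passes to the maximum of $O(T)$ variables, because $\|\max_s|Z_s|\|_q\le(CT)^{1/q}\max_s\|Z_s\|_q$ and $q$ may be taken large. By Markov's inequality, $Z_T\prec b_T$ implies

$$P(|Z_T|>T^\nu b_T)=O(T^{-K})\qquad\text{for all }\nu,K>0. \tag{3.1}$$

Let $\theta$ be the vector of the coefficients $\int a_i\phi_{j^*k}$, ordered like $z_t$, and let $R_i=\sum_{j\ge j^*}\sum_k\beta^{(i)}_{jk}\psi_{jk}$. For $p<t\le T$, which is henceforth the range of sums over $t$, (1.1) reads

$$Y=D\theta+e+S,\qquad Y_t=X_t,\quad e_t=\sigma_t\varepsilon_t,\quad S_t=-\sum_iR_i(t/T)X_{t-i}. \tag{3.2}$$

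Write $\tilde\theta$ for the least-squares estimator. The passage to wavelet coefficients is an orthogonal change of basis. Hence

$$\tilde\alpha^{(i)}_{lk}-\alpha^{(i)}_{lk}=\Gamma_{ik}'(\tilde\theta-\theta),\qquad \tilde\beta^{(i)}_{jk}-\beta^{(i)}_{jk}=\Gamma_{ijk}'(\tilde\theta-\theta),$$

with deterministic orthonormal vectors $\Gamma_{ik}$, $\Gamma_{ijk}$. We need two Gram matrices,

$$G=\frac1T\sum_tz_tz_t'=\frac1TD'D,\qquad H=\frac1T\sum_t\sigma_t^2\,\frac{\varepsilon_t^2+2}{3}\,z_tz_t'.$$

The weights in $H$ come from the martingale inequality of Section 5.

**Proposition 3.2.** *The eigenvalues of $\mathrm EG$ and $\mathrm EH$ lie in $[c,C]$, and*

$$\|G-\mathrm EG\|+\|H-\mathrm EH\|\prec T^{-1/4}.$$

Consequently the event $\Omega=\{\|G-\mathrm EG\|+\|H-\mathrm EH\|\le T^{-1/8}\}$ satisfies

$$P(\Omega^c)=O(T^{-K})\ \text{ for all }K,\qquad \|G^{-1}\|\le C\ \text{ on }\Omega. \tag{3.3}$$

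We define the leading term and the remainder by

$$\xi=T^{-1}(\mathrm EG)^{-1}D'e,\qquad U=(\tilde\theta-\theta-\xi)I(\Omega).$$

**Proposition 3.3.** *Uniformly over deterministic unit vectors $w$, with $\tau^2=\mathrm{var}(w'\xi)$,*

*(i) $\tau\ge cT^{-1/2}$ and $\|w'\xi\|_q\le C_qT^{-1/2}$ for all $q\ge1$;*

*(ii) for all $x>0$,*

$$P\big(\{|w'\xi|>x\tau\}\cap\Omega\big)\le2\exp\Big(-\frac{x^2}{2(1+CT^{-1/8})}\Big).$$

The thresholds are calibrated by $\sigma_{ijk}$, whereas this tail bound involves the standard deviation $\tau_{ijk}$ of $\Gamma_{ijk}'\xi$. The remainder also controls the shortfall $b_{ijk}=(\tau_{ijk}-\sigma_{ijk})_+$.

**Proposition 3.4.** *We have (i) $|U|\prec T^{-1/2}$, and (ii) $b_{ijk}\le\|\Gamma_{ijk}'U\|_2+CT^{-1}$.*

## 4. Proof of the main theorem

We begin with a deterministic inequality of a familiar type (cf. Delyon and Juditsky 1996).

**Lemma 4.1.** *For either rule, all real $\beta,\zeta$, all $\lambda\ge0$ and $0<\kappa<1$,*

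$$|\delta(\beta+\zeta,\lambda)-\beta|\le\kappa^{-1}\min\{|\beta|,\lambda\}+|\zeta|\,I(|\zeta|>(1-\kappa)\lambda).$$

**Proof.** The value $\delta(y,\lambda)$ lies between $0$ and $y$, and within $\lambda$ of $y$. So the left-hand side is at most $\min\{|\beta|,\lambda\}+|\zeta|$, which settles the case $|\zeta|>(1-\kappa)\lambda$.

Suppose that $|\zeta|\le(1-\kappa)\lambda$. If $|\beta|\ge\kappa\lambda$, then $|\zeta|\le(\kappa^{-1}-1)\min\{|\beta|,\lambda\}$, and the same bound suffices. If $|\beta|<\kappa\lambda$, the rule returns $0$ and the error is $|\beta|=\min\{|\beta|,\lambda\}$. □

**Proof of Theorem 2.1.** Fix $i$ and drop it from the notation. Choose $\kappa>0$ so small that

$$\kappa+\max\{\eta,4\kappa\}\le1/(2m+1). \tag{4.1}$$

On $\Omega$, let $M$ be the largest absolute error among the empirical coefficients $\tilde\alpha_{lk}$, $\tilde\beta_{jk}$, and let

$$N=\#\{(j,k)\in\mathscr J_T:|\tilde\beta_{jk}-\beta_{jk}|>(1-\kappa)\hat\lambda_{jk}\}.$$

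Off $\Omega$, put $M=N=0$. Propositions 3.3(i) and 3.4(i) give $M\prec T^{-1/2}$. By Parseval's identity and Lemma 4.1,

$$I(\Omega)\|\hat a-a\|_{L_2}^2\le\frac2{\kappa^2}\sum_{\mathscr J_T}\min\{\beta_{jk}^2,\hat\lambda_{jk}^2\}+2M^2N+(\#I_l^0)M^2+\|R\|_{L_2}^2. \tag{4.2}$$

The last two terms have expectation $O(T^{\kappa-1})$, by the bound on $M$ and Lemma A.1(ii). This is small enough by (4.1). Since the $\beta_{jk}$ are bounded, Lemma A.1(iii) and Assumption 5(ii) show that the first sum has expectation at most

$$\sum_{\mathscr J_T}\min\{\beta_{jk}^2,\Lambda^2\}+C\sum_{\mathscr J_T}P(\hat\lambda_{jk}>\Lambda)=O\big((\log(T)/T)^{2m/(2m+1)}\big).$$

We next bound $\mathrm EN$. Write $\xi_{jk}=\Gamma_{jk}'\xi$ and $U_{jk}=\Gamma_{jk}'U$. An index is counted in $N$ only if one of the events

$$\begin{aligned}
E^1_{jk}&=\{\hat\lambda_{jk}<\gamma_T\lambda_{jk}\},\\
E^2_{jk}&=\{|U_{jk}|+b_{jk}>\kappa\tau_{jk}\},\\
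E^3_{jk}&=\{|\xi_{jk}|>(1-3\kappa)\tau_{jk}L\}\cap\Omega
\end{aligned}$$

occurs. Indeed, for large $T$ we have $(1-\kappa)\gamma_T\ge1-2\kappa$ and $L\ge1$. If $\Omega$ occurs and none of the three events does, then by (2.3)

$$\begin{aligned}
(1-\kappa)\hat\lambda_{jk}&\ge(1-2\kappa)\sigma_{jk}L\ge\big((1-2\kappa)\tau_{jk}-b_{jk}\big)L\\
&\ge(1-3\kappa)\tau_{jk}L+|U_{jk}|\ge|\xi_{jk}|+|U_{jk}|\ge|\tilde\beta_{jk}-\beta_{jk}|.
\end{aligned}$$

Assumption 5(i) gives $\sum P(E^1_{jk})=O(T^\eta)$. By Markov's inequality, Propositions 3.3(i) and 3.4, and Bessel's inequality,

$$\sum_{\mathscr J_T}P(E^2_{jk})\le CT\sum_{\mathscr J_T}(\mathrm EU_{jk}^2+T^{-2})\le CT\,\mathrm E|U|^2+C=O(T^\kappa).$$

Finally, $(1-3\kappa)^2/(1+CT^{-1/8})\ge1-7\kappa$ for large $T$, so Proposition 3.3(ii) gives

$$\sum_{\mathscr J_T}P(E^3_{jk})\le2n\cdot n^{-(1-7\kappa)}=O(T^{4\kappa}).$$

Thus $\mathrm EN=O(T^\eta+T^{4\kappa})$. By (3.1) and (4.1),

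$$\mathrm EM^2N\le T^{\kappa-1}\mathrm EN+n\|M\|_4^2\,P(M^2>T^{\kappa-1})^{1/2}=O(T^{-2m/(2m+1)}).$$

The expectation of (4.2) therefore has the asserted order. The event $\Omega^c$ adds at most $C_0P(\Omega^c)$ to the truncated risk, and (i) follows from (3.3).

For (ii), we use that $(D'D)^{-1}D'$ times its transpose is $(D'D)^{-1}$, so that

$$|(D'D)^{-1}D'y|^2\le\|(D'D)^{-1}\|\,|y|^2\qquad\text{for all }y. \tag{4.3}$$

Thresholding does not increase absolute values, hence $\|\hat a\|_{L_2}^2\le|\tilde\theta|^2\le\|(D'D)^{-1}\||Y|^2$. By Hölder's inequality,

$$\mathrm EI(\Omega^c)\|\hat a-a\|^2_{L_2}\le2\big(\mathrm E\|(D'D)^{-1}\|^2\big)^{1/2}\big(\mathrm E|Y|^8\big)^{1/4}P(\Omega^c)^{1/4}+CP(\Omega^c).$$

The two moment factors are $O(T^{-1})$ and $O(T)$, by Assumption 6 and Lemma A.2. By (3.3) the whole expression is $O(T^{-1})$. □

## 5. Inequalities for martingales and quadratic forms

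Part (i) of the next lemma and its proof are due to Delyon (2009); see also Bercu and Touati (2019). Part (ii) is a weak form of the inequality of Burkholder (1973), which we deduce from (i).

**Lemma 5.1.** *Let $W=\sum_td_t$ be a finite sum of square-integrable martingale differences for a filtration $(\mathcal A_t)$, and let $V=\frac13\sum_t\{d_t^2+2\mathrm E(d_t^2|\mathcal A_{t-1})\}$. Then*

*(i) $P(|W|\ge x,\ V\le y)\le2\exp(-x^2/(2y))$ for $x,y>0$;*

*(ii) $\|W\|_q\le C_q\big(\sum_t\|d_t\|_{2q}^2\big)^{1/2}$ for $q\ge1$.*

**Proof.** (i) The function $\log(1+u+u^2/3)-u+u^2/6$ vanishes at $0$, and its derivative $u^3/(9+9u+3u^2)$ has the sign of $u$. Hence $e^{u-u^2/6}\le1+u+u^2/3$ on $\mathbb R$. For real $\mu$ this gives

$$\mathrm E\big(e^{\mu d_t-\mu^2d_t^2/6}\,\big|\,\mathcal A_{t-1}\big)\le1+\tfrac{\mu^2}3\mathrm E(d_t^2|\mathcal A_{t-1})\le\exp\big(\tfrac{\mu^2}3\mathrm E(d_t^2|\mathcal A_{t-1})\big).$$

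Successive conditioning yields $\mathrm E\exp(\mu W-\mu^2V/2)\le1$. Now apply Markov's inequality with $\mu=\pm x/y$.

(ii) By scaling we may assume $\sum_t\|d_t\|_{2q}^2=1$. Then $\|V\|_q\le1$, by the inequalities of Minkowski and Jensen. Part (i) with $y=x$ gives $P(|W|\ge x)\le2e^{-x/2}+P(V>x)$. Multiply by $qx^{q-1}$ and integrate over $x>0$. □

Quadratic forms are handled by the standard device of splitting them into martingales according to lag.

**Lemma 5.2.** *Let either $h_t=1$ for all $t$, or $h_t=(\varepsilon_t^2+2)/3$ for all $t$. For real numbers $c_t$ and $1\le i,i'\le p$, the sum $Q=\sum_tc_th_tX_{t-i}X_{t-i'}$ satisfies*

$$\|Q-\mathrm EQ\|_q\le C_q\Big(\sum_tc_t^2\Big)^{1/2}.$$

**Proof.** The variables $(h_t-1)X_{t-i}X_{t-i'}$ are martingale differences with bounded moments of each order, by Lemma A.2. Lemma 5.1(ii) covers their contribution, so we may take $h_t=1$. The moving-average representation in Lemma A.2 gives

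$$Q-\mathrm EQ=\sum_{s\ge i}\sum_{s'\ge i'}\ \sum_tc_t\,g_{t-i,s-i}\,g_{t-i',s'-i'}\big(\varepsilon_{t-s}\varepsilon_{t-s'}-I(s=s')\big).$$

For fixed $s,s'$, the terms of the inner sum are martingale differences for the filtration generated by $\{\varepsilon_v:v\le t-\min(s,s')\}$. By Lemma 5.1(ii), that sum has $q$-norm at most $C_qe^{-c(s+s')}(\sum_tc_t^2)^{1/2}$. Summing over $s$ and $s'$ completes the proof. □

## 6. Derivation of the properties of the empirical coefficients

### 6.1. Preparatory considerations

By (2.2), the product $g=\phi_{j^*k}\phi_{j^*k'}$ vanishes identically unless $|k-k'|\le C$. It is supported in an interval of length $O(T^{-1/2})$, and both $\sup|g|$ and $\int|g'|$ are $O(T^{1/2})$. Therefore

$$\Big|\frac1T\sum_tg(t/T)-\int_0^1g\Big|\le\frac1T\Big(\int_0^1|g'|+p\sup|g|\Big)=O(T^{-1/2}), \tag{6.1}$$

$$\frac1{T^2}\sum_tg(t/T)^2=O(T^{-1/2}). \tag{6.2}$$

The matrices $G$, $H$ and $F=T^{-1}\sum_t\Phi_t\Phi_t'$ are symmetric band matrices of bounded bandwidth. The spectral norm of any such matrix is at most its largest absolute row sum, hence at most $C$ times its largest absolute entry. In particular, (6.1) and orthonormality give $\|F-I\|=O(T^{-1/2})$.

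### 6.2. Proofs of Propositions 3.2, 3.3 and 3.4

**Proof of Proposition 3.2.** By Lemma A.2, the matrix $\mathrm EG=T^{-1}\sum_t\Phi_t\Phi_t'\otimes\mathrm Ex_tx_t'$ lies between $cF\otimes I_p$ and $CF\otimes I_p$. Since $\varepsilon_t$ is independent of $z_t$, we also have $C_1^2\,\mathrm EG\le\mathrm EH\le C_2^2\,\mathrm EG$. This proves the eigenvalue bounds.

Each entry of $G$ or $H$ is a sum as in Lemma 5.2, with $|c_t|\le CT^{-1}|g(t/T)|$ for a product $g$ as above. By (6.2), its deviation from its mean has $q$-norm at most $C_qT^{-1/4}$. Take the maximum over the $O(T^{1/2})$ entries in the band. □

**Proof of Proposition 3.3.** Put $v=(\mathrm EG)^{-1}w$, so that $c\le|v|\le C$. Then $w'\xi$ is the sum of the martingale differences $d_t=T^{-1}\sigma_t\varepsilon_t\,v'z_t$. In the notation of Lemma 5.1,

$$V=T^{-1}v'Hv,\qquad \tau^2=\mathrm EV=T^{-1}v'(\mathrm EH)v\in[c/T,\,C/T].$$

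On $\Omega$ we thus have $V\le(1+CT^{-1/8})\tau^2$, and Lemma 5.1(i) gives (ii).

Since $v'z_t$ is a deterministic linear combination of the $p$ components of $x_t$, Lemma A.2 implies $\|v'z_t\|_{2q}\le C_q\|v'z_t\|_2$. Hence $\sum_t\|d_t\|_{2q}^2\le C_q\sum_t\|d_t\|_2^2=C_q\tau^2$, and Lemma 5.1(ii) completes the proof of (i). □

**Proof of Proposition 3.4.** (i) On $\Omega$, (3.2) gives

$$U=G^{-1}(\mathrm EG-G)\xi+(D'D)^{-1}D'S.$$

By (3.3) and the algebraic inequality (4.3),

$$|U|\le C\|G-\mathrm EG\|\,|\xi|+CT^{-1/2}|S|.$$

Here $\|G-\mathrm EG\|\prec T^{-1/4}$. The vector $\xi$ has $O(T^{1/2})$ components, each $\prec T^{-1/2}$, so $|\xi|\prec T^{-1/4}$. Finally, Lemmas A.1(ii) and A.2 give

$$|S|^2\le\max_t|x_t|^2\sum_i\sum_tR_i(t/T)^2\prec1.$$

(ii) We may assume $\sigma_{ijk}<\infty$. Write $\tilde\beta=\tilde\beta^{(i)}_{jk}$, $W=\Gamma_{ijk}'\xi$ and $u=\Gamma_{ijk}'U$. Let a superscript $\circ$ refer to an independent copy of the experiment. On $\Omega\cap\Omega^\circ$,

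$$W-W^\circ=(\tilde\beta-\tilde\beta^\circ)-(u-u^\circ).$$

We use $\|Z-Z^\circ\|_2^2=2\,\mathrm{var}(Z)$ for each difference, and the Cauchy–Schwarz inequality on the complement of $\Omega\cap\Omega^\circ$. This yields

$$\sqrt2\,\tau_{ijk}\le\sqrt2\,\sigma_{ijk}+\sqrt2\,\|u\|_2+2\|W\|_4\,(2P(\Omega^c))^{1/4}.$$

The last term is $O(T^{-1})$, by Proposition 3.3(i) and (3.3). □

## Appendix

The first lemma collects routine facts on Besov classes. Part (iii) is the classical estimate behind the rate; see Donoho *et al.* (1995).

**Lemma A.1.** *(i) The series (2.1) converges uniformly, and $\mathscr F_i$ is uniformly bounded and equicontinuous.*

*(ii) $\|R_i\|_{L_2}^2=O(T^{-1})$ and $\sum_tR_i(t/T)^2=O(1)$.*

*(iii) $\sum_{j,k}\min\{(\beta^{(i)}_{jk})^2,\lambda^2\}\le C\lambda^{4m_i/(2m_i+1)}$ for $0<\lambda\le1$.*

**Proof.** We drop the index $i$. The definition of the class, with Hölder's inequality if $p_i>2$, gives

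$$\Big(\sum_k\beta_{jk}^2\Big)^{1/2}\le\Big(\sum_k|\beta_{jk}|^{\tilde p}\Big)^{1/\tilde p}\le C2^{-j\tilde s}\le C2^{-j}. \tag{A.1}$$

Let $f_j=\sum_k\beta_{jk}\psi_{jk}$. By (2.2), boundedly many terms are non-zero at any point, so $f_j^2\le C\sum_k\beta_{jk}^2\psi_{jk}^2$.

(i) We obtain $\sup|f_j|\le C2^{-j/2}$. Hence (2.1) converges uniformly in the argument and over the class. Each partial sum is bounded and Lipschitz uniformly over the class, which proves (i).

(ii) The first bound follows from (A.1) and $2^{j^*}>T^{1/2}$. For the second, (2.2) gives $\sum_t\psi_{jk}(t/T)^2\le C(T+2^j)$. By Minkowski's inequality,

$$\Big(\sum_tR(t/T)^2\Big)^{1/2}\le\sum_{j\ge j^*}\Big(\sum_tf_j(t/T)^2\Big)^{1/2}\le C\sum_{j\ge j^*}(T^{1/2}+2^{j/2})2^{-j}=O(1).$$

(iii) Put $J=\lambda^{-2/(2m+1)}$. The levels with $2^j\le J$ contribute at most $2J\lambda^2$. For the others, use $\min\{\beta^2,\lambda^2\}\le\lambda^{2-\tilde p}|\beta|^{\tilde p}$ and (A.1). They contribute at most $C\lambda^{2-\tilde p}J^{-\tilde s\tilde p}=CJ\lambda^2$. □

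The second lemma expresses the stability of the recursion, which goes back to Künsch (1995). The argument for matrix products follows Moulines *et al.* (2005, Lemma 12 and Proposition 13).

**Lemma A.2.** *For large $T$ and all $t\le T$,*

$$X_t=\sum_{s\ge0}g_{t,s}\varepsilon_{t-s},\qquad g_{t,0}=\sigma_t,\quad|g_{t,s}|\le Ce^{-cs},$$

*with deterministic $g_{t,s}$. Moreover, $\|X_t\|_q\le C_q$ for all $q\ge1$, and $cI_p\le\mathrm Ex_tx_t'\le CI_p$.*

**Proof.** Let $A_t$ be the companion matrix with first row $-(a_1(t/T),\dots,a_p(t/T))$, so that

$$x_{t+1}=A_tx_t-(\sigma_t\varepsilon_t,0,\dots,0)'.$$

By Lemma A.1(i) and Assumption 3, all $A_t$ lie in a fixed compact set of matrices with spectral radius at most $(1+\rho)^{-1}$. Their resolvents are thus uniformly bounded on the circle $|z|=(1+\rho/2)^{-1}$. Cauchy's formula $A^s=(2\pi\mathrm i)^{-1}\oint z^s(zI-A)^{-1}dz$ then provides a fixed $s_0$ with $\|A_t^{s_0}\|\le1/4$ for all $t$.

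By equicontinuity, $\|A_t\cdots A_{t-s_0+1}-A_t^{s_0}\|\le1/4$ for all $t$ once $T$ is large. Every product of $s_0$ consecutive matrices therefore has norm at most $1/2$, and so $\|A_t\cdots A_{t-s+1}\|\le Ce^{-cs}$. Iterating the recursion back into the stationary past gives the representation, with $g_{t,s}=(A_t\cdots A_{t-s+1})_{11}\sigma_{t-s}$. Minkowski's inequality gives the moment bounds and hence the upper bound on $\mathrm Ex_tx_t'$.

For the lower bound, write $x_t=B_t(\varepsilon_{t-1},\dots,\varepsilon_{t-p})'+y_t$, where $y_t$ depends only on earlier innovations. The matrix $B_t$ is triangular, with bounded entries and with diagonal entries of modulus at least $C_1$. Its inverse is therefore bounded, and $\mathrm Ex_tx_t'\ge B_tB_t'\ge cI_p$. □
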